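\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\Ot{\widetilde O}
\def\TV{\mathrm{TV}}

\title{The Exact Range of the Urn Approximation\\ for a File Sharing Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the flash crowd model of Simatos, Robert and Guillemin, in which $N$ peers wake up at exponential times with a fixed parameter $\rho$, join a shortest queue, and become servers after an exponential download. The mixed Poisson limit known in this setting concerns an urn and ball model that ignores idle servers. We prove it for the queueing system itself. More precisely, we find the limit of the total variation distance between the first $k$ occupancy numbers of the two models, uniformly in $k$; it vanishes if and only if $k=o(N^{1/(\rho+1)})$. We also locate the last instant without an idle server. At that instant the input rate per server converges to a constant $a_*\in(1,2)$, and the second order fluctuations follow Chernoff's distribution.
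\end{abstract}

\section{Introduction}

This paper deals with the way a peer-to-peer network absorbs a flash crowd, in the model of Simatos, Robert and Guillemin~\cite{SRG}. One server initially holds a file. Each of $N$ peers asks for it after an exponential time with parameter $\rho>0$, joins a server with the fewest peers, requires an exponential service of mean $1$, and then acts as a server itself. These assumptions hold throughout, $\rho$ is fixed, and $N$ tends to infinity. The system goes through a congested \emph{first regime}, after which idle servers accumulate.

In~\cite{SRG} the instants at which servers are created are replaced by the split times of a Yule process, which amounts to ignoring idleness. The intervals between split times are seen as urns and the peers as balls. The main theorem of that paper, its Theorem~2, gives a mixed Poisson limit for the number of empty urns among the first $xN^{1/(\rho+2)}$. The link with the queueing system rests on heuristics and simulations. The authors leave open how to make the approximation rigorous, how long it holds, and how the last instant without an idle server behaves.

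Our goal is to answer these three questions. The answers involve a constant $a_*\in(1,2)$ which depends only on $\rho$.
\begin{itemize}
\item Consider the numbers of arrivals in the first $k$ intervals between creations of servers. The total variation distance between their joint laws in the queueing system and in the urn model is
\[
1-\exp\Bigl(-\bigl(a_*k^{\rho+1}/(\rho N)\bigr)^{1/\rho}\Bigr)+o(1),
\]
uniformly in $k\le N$ (Theorem~\ref{thm:tv}). The mixed Poisson limit therefore holds for the queueing system (Corollary~\ref{cor:cox}). So does every limit in distribution that involves only the first $o(N^{1/(\rho+1)})$ urns.
\item The last instant without an idle server occurs when the input rate is asymptotically $a_*$ times the number of servers. This number is then of order $N^{1/(\rho+1)}$, with a Weibull limit. The second order term of that instant has order $N^{-1/(3\rho+3)}$ and is governed by Chernoff's distribution (Theorem~\ref{thm:end}).
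\item Between the Poisson scale and that instant, the number of empty intervals obeys a uniform law of large numbers (Corollary~\ref{cor:lln}).
\end{itemize}

The difficulty is that idleness is not determined by the input rate and the number of servers. A departure from a queue of length one creates two idle servers. The number of such queues depends on the number of queues of length two, and so on, so that all queue lengths contribute to $a_*$.

The closest earlier work is that of Robert and Simatos~\cite{RS}. They give a complete proof of the mixed Poisson limit, extend it to the point process of empty urns, and analyze the rare events that affect mean values. Their results concern the urn model, and we know of no earlier proof of such limits for the queueing system. For a fixed number of servers, the fluid limit of the shortest queue policy is obtained by Mukherjee \emph{et al.}~\cite{MBLW}. The idea of describing this policy by reflected processes appears in Eschenfeldt and Gamarnik~\cite{EG} and in Budhiraja \emph{et al.}~\cite{BFW}. Brownian motion with parabolic drift describes queues that pass through saturation; see Newell~\cite{Newell} and Bet \emph{et al.}~\cite{BHL}. The location of its minimum was studied by Chernoff~\cite{Chernoff}, and we follow the method of Kim and Pollard~\cite{KP} to prove convergence to it. Bounding the variation distance between counting processes through their intensities is classical; see Kabanov \emph{et al.}~\cite{KLS}.

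Section~\ref{sec:model} describes the system, and Section~\ref{sec:urn} couples it with the urn model. Section~\ref{sec:det} solves the deterministic problem that defines $a_*$. The limit theorems are proved in Section~\ref{sec:random} and compared with the heuristics of~\cite{SRG} in Section~\ref{sec:disc}. Section~\ref{sec:concl} lists what remains open.

\section{Model Description}\label{sec:model}

\subsection{Problem formulation}

All activation and service times are independent. Each server treats its queue in order of arrival, and peers do not change queues. Let $A(t)$ be the number of arrivals in $[0,t]$. The input rate and its mean are
\[
\Lambda(t)=\rho(N-A(t)),\qquad \lambda(t)=\rho Ne^{-\rho t}.
\]
Let $M(t)$ be the number of servers and $Q_l(t)$ the number of those holding exactly $l$ peers. There are $I=Q_0$ idle servers and $B=M-I$ busy ones. The process $(A,Q_0,Q_1,\dots)$ is Markov and makes $2N$ jumps. Its natural filtration is $(\F_t)$.

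Let $S_i$ be the time of the $i$-th completion, with $S_0=0$, so that $M=i$ on $[S_{i-1},S_i)$. Let $\eta_i$ be the number of arrivals in this interval. The end of the first regime and the number of servers at that time are
\[
T^\circ=\sup\{t:I(t)=0\},\qquad \nu^\circ=M(T^\circ).
\]

The two scales of the problem are
\[
\kappa=N^{1/(\rho+2)},\qquad n=N^{1/(\rho+1)}.
\]
We write $U_N=\Ot(n^c)$ if $U_N/n^{c+\epsilon}\to0$ in probability for every $\epsilon>0$. The symbols $O_P$ and $o_P$ have their usual meaning, and ``w.h.p.'' means with probability tending to one.

\subsection{A family of reflected processes}

For $k\ge1$, let
\[
D_k=\sum_{l<k}(k-l)Q_l
\]
be the number of peers needed to bring every queue up to length $k$. Then $D_1=I$ and $D_{k+1}-D_k=Q_0+\dots+Q_k$. A completion increases $D_k$ by $k+1$ if it occurs in a queue of length at most $k$, and by $k$ otherwise. Since peers join a shortest queue, an arrival changes $D_k$ into $(D_k-1)^+$.

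Let $X_k$ start from $k$, make the same jumps as $D_k$ at completions, and decrease by one at every arrival. Then
\begin{equation}\label{eq:refl}
D_k=X_k+R_k,\qquad R_k(t)=\Bigl(-\inf_{u\le t}X_k(u)\Bigr)^+,
\end{equation}
and $R_k$ counts the arrivals that find $D_k=0$. The drift of $X_k$ is $kB+Q_1+\dots+Q_k-\Lambda$, so
\begin{equation}\label{eq:X}
dX_k=\bigl[kM+D_{k+1}-D_k-(k+1)I-\Lambda\bigr]dt+d\M_k,
\end{equation}
where $\M_k$ is a martingale with $d\langle\M_k\rangle\le[(k+1)^2M+\Lambda]\,dt$. For $k=1$, the drift and the bracket are
\begin{equation}\label{eq:G}
G=B+Q_1-\Lambda=M+D_2-3I-\Lambda,\qquad d\langle\M_1\rangle=(B+3Q_1+\Lambda)\,dt.
\end{equation}

\section{Urn and Ball Problem}\label{sec:urn}

Let $(E_i)$ be i.i.d.\ exponential variables with mean $1$, independent of the activation times. Put $T_i=\sum_{j\le i}E_j/j$, and let $Y$ be the Yule process equal to $i$ on $[T_{i-1},T_i)$. The occupancy number $\eta_i^R$ of the urn model is the number of activation times in this interval. Almost surely,
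\begin{equation}\label{eq:W}
e^{-t}Y(t)\to W,\qquad T_i-\log i\to-\log W,
\end{equation}
where $W$ is exponential with mean $1$. The variable $W^\rho$ is called $X_\infty$ in~\cite{SRG}. Theorem~2 of~\cite{RS} states that the point process $\{i/\kappa:\eta_i^R=0\}$ converges in distribution to a mixed Poisson process on $[0,\infty)$ with intensity
\begin{equation}\label{eq:cox}
\rho^{-1}W^{-\rho}x^{\rho+1}\,dx.
\end{equation}

We build the queueing system from the same variables. The $i$-th completion takes place when $\int_{S_{i-1}}^tB(u)\,du$ reaches $E_i$. It occurs at a busy server chosen uniformly by means of an independent auxiliary variable. Define the \emph{lag}
\[
L(t)=\int_0^t\frac{I(u)}{M(u)}\,du.
\]
The integral of $B/M=1-I/M$ over $[S_{i-1},S_i]$ is $E_i/i$. Hence
\begin{equation}\label{eq:couple}
S_i=T_i+L(S_i),\qquad M(t)=Y(t-L(t))\le Y(t).
\end{equation}

The lag is small as long as the drift $G$ is strongly negative.

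\begin{lemma}\label{lem:lag}
For $h>0$, let $\tau_h=\inf\{t:G(t)>-h\}$. Then $\E L(\tau_h\wedge t)\le(1+3t)/h$.
\end{lemma}

\begin{proof}
The process $I$ jumps by $+1$ at rate $B-Q_1$, by $+2$ at rate $Q_1$, and by $-1$ at rate $\Lambda$ when it is positive. The drift of $I(I+1)$ is therefore $2IG+2B+4Q_1$. Since $M$ only increases, the drift of $I(I+1)/M$ is at most $-2hI/M+6$ before $\tau_h$. This process is non-negative and starts from $2$, so Dynkin's formula gives the bound.
\end{proof}

Most of the analysis takes place in a short time window. Set
\[
t_-=\log n-2\log\log n,\qquad t_+=\log n+\log\log n,\qquad K=\lceil\log n\rceil,
\]
and let $m(t)=We^t$ and $\alpha(t)=\lambda(t)/m(t)$. Note that $\alpha(t_-)=(\rho/W)(\log n)^{2\rho+2}$.

\begin{lemma}\label{lem:basic}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\sup_{t\le t_+}|Y(t)-m(t)|=\Ot(n^{1/2})$.
\item[(b)] $\sup_{t\le t_+}|\Lambda(t)/\lambda(t)-1|=\Ot(n^{-1/2})$, and so $\sup_{[t_-,t_+]}|\Lambda-\lambda|=\Ot(n^{1/2})$.
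\item[(c)] $\max_{k\le K}\sup_{t\in[t_-,t_+]}|\M_k(t)-\M_k(t_-)|=\Ot(n^{1/2})$.
\item[(d)] $\max_{k\le K}\sup_{t\le t_-}D_k(t)=\Ot(1)$, and w.h.p.\ $G\le-n$ on $[0,t_-]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The martingale $e^{-t}Y(t)$ satisfies $\E(W-e^{-t}Y(t))^2=e^{-t}$. By Doob's inequality, $\sup_{[j,j+1]}|Y-m|$ has $L_2$ norm $O(e^{j/2})$. Summing over the integers $j\le t_+$ gives (a). The martingale $\Lambda/\lambda$ has variance at most $\rho/\lambda(t_+)=(\log n)^\rho/n$ at time $t_+$, which gives (b). The mean increase of $\langle\M_k\rangle$ on $[t_-,t_+]$ is at most $(k+1)^2e^{t_+}+\lambda(t_-)/\rho$. Doob's inequality and a sum over $k\le K$ give (c).

On $[0,t_-]$ we have $\Lambda\ge\Lambda(t_-)$ and $M\le Y(t_-)$. By (a) and (b), w.h.p.\ $G\le2M-\Lambda\le-n$ on this interval, and the stopping time $\gamma=\inf\{t:\Lambda(t)<2(K+2)M(t)\}$ exceeds $t_-$. Before $\gamma$,
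\[
(e-1)M-\bigl(1-e^{-1/(K+1)}\bigr)\Lambda\le(e-1)M-\Lambda/(K+2)\le0,
\]
so $\exp(X_K/(K+1))$ stopped at $\gamma$ is a supermartingale. Apply the maximal inequality from time $0$ and from each of the $2N$ jump times. With~\eqref{eq:refl}, this gives
\[
\P\Bigl(\sup_{t\le\gamma}D_K(t)>K+x\Bigr)\le(2N+1)e^{-x/(K+1)}.
\]
To obtain (d), take $x=(\log n)^3$ and use $D_k\le D_K$.
\end{proof}

\section{Deterministic Problem}\label{sec:det}

\subsection{Description}

Remove the noise and the term $(k+1)I$ from~\eqref{eq:X}, and replace $M$ and $\Lambda$ by $m$ and $\lambda$. We look for a solution of the resulting reflected system of the form $m(t)d_k(\alpha(t))$. This leads to the following fixed point equation.

\begin{prop}\label{prop:det}
There is a unique sequence $(d_k)_{k\ge1}$ of continuous non-increasing functions on $(0,\infty)$ such that $0\le d_k(a)\le(k+1-a)^+$ and
\begin{equation}\label{eq:fix}
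d_k(a)=\sup_{r\ge0}\int_0^re^{-2u}\phi_k\bigl(ae^{(\rho+1)u}\bigr)\,du,
\quad\text{where }\phi_k(b)=k+d_{k+1}(b)-b.
\end{equation}
The function $\phi_k$ has a unique zero $a_k$, and $k<a_k<k+1$. The function $d_k$ is of class $C^1$ and vanishes on $[a_k,\infty)$. On $(0,a_k)$ it is positive and satisfies
\begin{equation}\label{eq:ode}
(\rho+1)\,a\,d_k'(a)=2d_k(a)-\phi_k(a).
\end{equation}
\end{prop}

\begin{proof}
Let $\mathcal C$ be the set of sequences of continuous non-increasing functions with the stated bounds. It is complete for the norm $\sup_k\|d_k\|_\infty/(k+2)$. For $d\in\mathcal C$, the function $\phi_k$ is strictly decreasing, has a zero $a_k\in[k,k+1]$, and satisfies $\phi_k(b)\le2(k+1-b)^+$. The right-hand side of~\eqref{eq:fix} is thus non-increasing in $a$ and lies between $0$ and $(k+1-a)^+$. It equals $0$ for $a\ge a_k$, and for $a\le a_k$ it equals
\begin{equation}\label{eq:explicit}
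\frac1{\rho+1}\int_a^{a_k}\Bigl(\frac ab\Bigr)^{2/(\rho+1)}\phi_k(b)\,\frac{db}b .
\end{equation}
So~\eqref{eq:fix} defines a map from $\mathcal C$ into itself. Its Lipschitz constant is at most $\sup_k\frac{k+3}{2(k+2)}=\frac23$, and it has a unique fixed point.

Regularity, positivity and~\eqref{eq:ode} follow from~\eqref{eq:explicit}. Since $k<a_{k+1}$, we have $\phi_k(k)=d_{k+1}(k)>0$. Since $\phi_{k+1}(b)<2$ for $b>k+1$, we have $d_{k+1}(k+1)<1$, that is, $\phi_k(k+1)<0$.
\end{proof}

The constants in our results are
\begin{equation}\label{eq:const}
a_*=a_1,\qquad \beta=-(\rho+1)a_*\phi_1'(a_*)=4+(\rho-2)a_*+d_3(a_*).
\end{equation}
The last equality uses~\eqref{eq:ode} with $k=2$ and $d_2(a_*)=a_*-1$. As $\phi_1'\le-1$, we have $\beta>0$. The proof also gives an algorithm: $p$ iterations of~\eqref{eq:fix}, started from zero, determine $a_*$ within $4(2/3)^p$.

\subsection{Asymptotic analysis}

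Put $\delta_k(t)=m(t)d_k(\alpha(t))$. A change of variable turns~\eqref{eq:fix} into
\begin{equation}\label{eq:delta}
\delta_k(t)=\sup_{-\infty<r\le t}\int_r^te^{u-t}\bigl[km(u)+\delta_{k+1}(u)-\lambda(u)\bigr]du .
\end{equation}
The time $t_*$ at which $\alpha=a_*$, and the value $m_*=m(t_*)$, are
\begin{equation}\label{eq:star}
t_*=\log n+\frac1{\rho+1}\log\frac{\rho}{a_*W},\qquad
m_*=n\Bigl(\frac{\rho W^\rho}{a_*}\Bigr)^{1/(\rho+1)}.
\end{equation}
Neither $t_*-\log n$ nor $m_*/n$ depends on $N$.

Let $g=m\,\phi_1(\alpha)=m+\delta_2-\lambda$. For $t\le t_*$ we have $g(t)\le m(t)(a_*-\alpha(t))\le\lambda(t_*)-\lambda(t)$, and therefore
\begin{equation}\label{eq:before}
\delta_1(t)=0,\qquad g(t)\le-\rho a_*m_*(t_*-t)\qquad(t\le t_*).
\end{equation}
For $t\ge t_*$ we have $\delta_1(t)=\int_{t_*}^te^{u-t}g(u)\,du$. By~\eqref{eq:const},
\begin{equation}\label{eq:taylor}
\frac{g(t_*+s)}{m_*}=\beta s+o(s),\qquad
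\frac{\delta_1(t_*+s)}{m_*}=\Bigl(\frac\beta2+o(1)\Bigr)(s^+)^2\qquad(s\to0).
\end{equation}
The two left-hand sides are deterministic functions of $s$ that do not depend on $N$.

\section{Random Problem}\label{sec:random}

The variable $W$ is not adapted, and $t_*$ is not a stopping time. The next three propositions are unaffected by this, because they are deduced path by path from Lemmas~\ref{lem:lag} and~\ref{lem:basic}.

\subsection{Comparison with the deterministic problem}

We first bound the error in terms of the lag.

\begin{prop}\label{prop:fluid}
There are random variables $\xi_N=\Ot(1)$ such that w.h.p., for all $t\in[t_-,t_+]$,
\[
|M(t)-m(t)|+|I(t)-\delta_1(t)|+|D_2(t)-\delta_2(t)|\le\xi_N\bigl(n^{1/2}+nL(t)\bigr).
\]
\end{prop}

\begin{proof}
Write $\varepsilon(t)$ for a bound of the form on the right, where $\xi_N$ may change from line to line but depends neither on $t$ nor on $k$. Such a bound is non-decreasing in $t$. By~\eqref{eq:couple} and Lemma~\ref{lem:basic}(a),
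\[
|M(t)-m(t)|\le\sup_{[0,t_+]}|Y-m|+m(t_+)L(t)\le\varepsilon(t),\qquad
\int_{t_-}^tI(u)\,du\le Y(t_+)L(t)\le\varepsilon(t).
\]
With Lemma~\ref{lem:basic}(b) and (c), Equation~\eqref{eq:X} becomes, for $k\le K$,
\[
dX_k+D_k\,dt=(km+D_{k+1}-\lambda)\,dt+dF_k,\qquad \sup_{[t_-,t]}|F_k|\le\varepsilon(t).
\]

For $r\le t$, Equation~\eqref{eq:refl} gives
\[
D_k(t)=e^{r-t}D_k(r)+\int_{(r,t]}e^{u-t}(dX_k+D_k\,du)+\int_{(r,t]}e^{u-t}\,dR_k .
\]
The first and third terms are non-negative. Both vanish if $r$ is the last jump time of $R_k$ in $(t_-,t]$. If there is no such jump, their sum is at most $D_k(t_-)$ for $r=t_-$. Consequently,
\[
0\le D_k(t)-\sup_{t_-\le r\le t}\int_{(r,t]}e^{u-t}\bigl[(km+D_{k+1}-\lambda)\,du+dF_k\bigr]\le D_k(t_-).
\]
An integration by parts bounds the contribution of $dF_k$ by $2\sup_{[t_-,t]}|F_k|$, and Lemma~\ref{lem:basic}(d) bounds $D_k(t_-)$.

W.h.p.\ $\alpha(t_-)>K+1$. For $k\le K$ the integrand in~\eqref{eq:delta} is then negative before $t_-$, so that supremum can also be restricted to $r\ge t_-$. The errors $\Delta_k=|D_k-\delta_k|$ thus satisfy
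\[
\Delta_k(t)\le\varepsilon(t)+\int_{t_-}^t\Delta_{k+1}(u)\,du,\qquad k\le K.
\]
Let $\ell=t_+-t_-=3\log\log n$. Iterating gives
\[
\Delta_k(t)\le e^{\ell}\varepsilon(t)+\frac{\ell^{K+1-k}}{(K+1-k)!}\sup_{[t_-,t_+]}\Delta_{K+1}.
\]
Here $e^\ell=(\log n)^3$, and the supremum is at most $(K+2)(Y(t_+)+m(t_+))=\Ot(n)$. For $k=1,2$, Stirling's formula shows that its coefficient tends to zero faster than any power of $n$.
\end{proof}

Lemma~\ref{lem:lag} controls the lag in terms of the drift, and Proposition~\ref{prop:fluid} controls the drift in terms of the lag. Together they give an approximation up to
\[
t_1=t_*+n^{-1/6}.
\]

\begin{prop}\label{prop:first}
We have $L(t_1)=\Ot(n^{-1/2})$. Uniformly on $[t_-,t_1]$, the differences
\[
M-m,\qquad I-\delta_1,\qquad D_2-\delta_2,\qquad G-(g-3\delta_1)
\]
are $\Ot(n^{1/2})$. In particular $\sup_{t\le t_1}I(t)=O_P(n^{2/3})$, and
\begin{equation}\label{eq:t1}
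I(t_1)=(\beta/2+o_P(1))\,m_*n^{-1/3},\qquad G(t_1)=(\beta+o_P(1))\,m_*n^{-1/6}.
\end{equation}
\end{prop}

\begin{proof}
Take $h=n^{1/2}$ and $\tau=\tau_h\wedge t_*$. By Lemma~\ref{lem:basic}(d), w.h.p.\ $t_-<\tau<t_+$. Lemma~\ref{lem:lag} gives $L(\tau)\le L(\tau_h\wedge t_+)=\Ot(n^{-1/2})$. By Proposition~\ref{prop:fluid}, \eqref{eq:G} and~\eqref{eq:before},
\[
G(\tau)\le-\rho a_*m_*(t_*-\tau)+\Ot(n^{1/2}).
\]
If $\tau<t_*$, then $G(\tau)>-h$. Hence $t_*-\tau=\Ot(n^{-1/2})$ in all cases.

The interval $[\tau,t_1]$ has length $O_P(n^{-1/6})$. On it, $M\ge M(\tau)\ge m_*/2$ w.h.p., and $\delta_1=O_P(n^{2/3})$ by~\eqref{eq:taylor}. Bounding $I$ by Proposition~\ref{prop:fluid}, we obtain
\[
L(t_1)\le L(\tau)+\Ot(n^{-1/6})\bigl(n^{-1/3}+n^{-1/2}+L(t_1)\bigr).
\]
W.h.p.\ the coefficient of $L(t_1)$ on the right is less than $1/2$, so $L(t_1)=\Ot(n^{-1/2})$. The other assertions follow from Proposition~\ref{prop:fluid}, Lemma~\ref{lem:basic} and~\eqref{eq:taylor}.
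\end{proof}

Further on, idleness becomes significant and the deterministic problem no longer describes the system. A monotonicity property takes its place.

\begin{prop}\label{prop:after}
W.h.p.\ $|T^\circ-t_*|\le n^{-1/5}$, and $\nu^\circ/m_*\to1$ in probability. For each $y>0$ there is a constant $c(y)>0$ such that $L(t_*+y)\ge c(y)$ w.h.p.
\end{prop}

\begin{proof}
Suppose that $I$ has no zero in $[t_*-n^{-1/5},t_*]$. Its increment over this interval is then that of $X_1$. By~\eqref{eq:before}, Proposition~\ref{prop:first} and Lemma~\ref{lem:basic}(c), this increment is at most $-\rho a_*m_*n^{-2/5}/2+\Ot(n^{1/2})$. Since $I(t_*-n^{-1/5})=\Ot(n^{1/2})$ and $I\ge0$, the probability of this event tends to zero. On $[t_*+n^{-1/5},t_1]$, the function $\delta_1$ is at least of order $n^{3/5}$, so w.h.p.\ $I$ has no zero there.

Let $\theta$ be the first zero of $I$ after $t_1$, and put
\[
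H=G+2I=M+(Q_0+Q_1)-\Lambda.
\]
On $[t_1,\theta]$ every arrival finds an idle server and leaves $Q_0+Q_1$ unchanged. Completions increase this sum. Hence $H+\Lambda$ is non-decreasing on $[t_1,\theta]$. By~\eqref{eq:t1}, w.h.p.\ $G(t_1)>0$, and then
\[
H(t)\ge2I(t_1)+\Lambda(t_1)-\Lambda(t),\qquad t_1\le t\le\theta.
\]
On the same interval, $dI=(H-2I)\,dt+d\M_1$. We solve this linear equation and apply Lemma~\ref{lem:basic}(b) and (c), integrating the martingale term by parts. Uniformly for $t_1\le t\le\theta\wedge t_+$,
\begin{equation}\label{eq:growth}
I(t)\ge I(t_1)+\int_{t_1}^te^{2(u-t)}\bigl(\lambda(t_1)-\lambda(u)\bigr)du-\Ot(n^{1/2}).
\end{equation}
As $I(t_1)$ is of order $n^{2/3}$, w.h.p.\ $\theta>t_+$. At $t=t_+$ the integral is equivalent to $a_*m_*/2$, whereas only $\Lambda(t_+)/\rho=o_P(n)$ peers are still to come. So w.h.p.\ $\theta=\infty$. This locates $T^\circ$, and Proposition~\ref{prop:first} then gives $\nu^\circ/m_*\to1$.

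Finally, \eqref{eq:growth} and $M\le Y$ give
\[
L(t_*+y)\ge a_*\int_0^ye^{-s}\int_0^se^{2(u-s)}(1-e^{-\rho u})\,du\,ds-o_P(1).
\]
Take $c(y)$ equal to half of the first term on the right.
\end{proof}

\subsection{The range of the urn approximation}

Let $\TV_N(k)\in[0,1]$ be the total variation distance between the laws of $(\eta_1,\dots,\eta_k)$ and $(\eta^R_1,\dots,\eta^R_k)$. Let $\TV'_N(k)$ be the distance between the joint law of the activation times and $(S_1,\dots,S_k)$, and the joint law of the activation times and $(T_1,\dots,T_k)$.

\begin{thm}\label{thm:tv}
For the system of Section~\ref{sec:model} with a fixed $\rho>0$,
\[
\lim_{N\to\infty}\ \max_{1\le k\le N}\left|\TV_N(k)-1+\exp\left(-\Bigl(\frac{a_*k^{\rho+1}}{\rho N}\Bigr)^{1/\rho}\right)\right|=0,
\]
and the same holds for $\TV'_N(k)$. In particular, either distance tends to zero if and only if $k=o(N^{1/(\rho+1)})$.
\end{thm}

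\begin{proof}
By~\eqref{eq:star},
\[
\Psi(x)=\P(m_*\le xn)=1-\exp\bigl(-(a_*x^{\rho+1}/\rho)^{1/\rho}\bigr)
\]
is a continuous distribution function on $(0,\infty)$. Both distances are non-decreasing in $k$, and $\TV_N\le\TV'_N$. It is therefore enough to fix $x>0$, take $k=\lfloor xn\rfloor$, and prove
\[
\limsup_{N}\TV'_N(k)\le\Psi(x)\le\liminf_N\TV_N(k).
\]

\emph{Upper bound.} Take $h=n^{3/4}$. By Lemma~\ref{lem:basic}(d), Proposition~\ref{prop:first} and~\eqref{eq:before}, w.h.p.\ $t_*-O_P(n^{-1/4})\le\tau_h\le t_1$. Hence $M(\tau_h)/m_*\to1$ in probability. By Lemma~\ref{lem:lag}, w.h.p.
\[
\int_0^{\tau_h}\frac{I^2}{M}\,dt\le L(\tau_h)\sup_{t\le t_1}I(t)=\Ot(n^{-1/12}).
\]
Fix $\epsilon>0$, and let $\zeta$ be the minimum of $\tau_h$, $t_+$ and the first time at which $\int_0^tI^2/M$ reaches $\epsilon$. This is a stopping time, and w.h.p.\ it equals $\tau_h$. Thus
\[
\P(S_k>\zeta)=\P(M(\zeta)\le k)\to\Psi(x).
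\]

Let $M'$ coincide with $M$ up to $\zeta$ and evolve afterwards as a Yule process. Its jump rate is $B'=M'-I\mathbf 1_{\{t<\zeta\}}$. Call its jump times $S'_i$. Condition on the activation times and on the auxiliary variables of Section~\ref{sec:urn}. Then $B'(t)$ is a function of $t$ and of the earlier jump times, so $(S'_1,\dots,S'_k)$ has density
\[
\prod_{i\le k}B'(s_i-)\,\exp\Bigl(-\int_0^{s_k}B'\,dt\Bigr).
\]
The conditional density of $(T_1,\dots,T_k)$ is the same expression with $M'$ in place of $B'$. Under this conditioning, the relative entropy of the first law with respect to the second is
\begin{align*}
\E\Bigl[\sum_{i\le k}\log\frac{B'}{M'}(S_i'-)+\int_0^{S_k'}(M'-B')\,dt\Bigr]
&=\E\int_0^{S'_k}\Bigl(B'\log\frac{B'}{M'}-B'+M'\Bigr)dt\\
&\le\E\int_0^\zeta\frac{I^2}M\,dt\le\epsilon,
\end{align*}
because $z\log z-z+1\le(z-1)^2$ for $z\ge0$. Apply Pinsker's inequality and remove the conditioning. This gives $\TV'_N(k)\le\P(S_k>\zeta)+\sqrt{\epsilon/2}$, and $\epsilon$ is arbitrary.

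\emph{Lower bound.} Let $j=\lfloor\sqrt n\rfloor$ and consider the statistic
\[
\Theta=\log\frac{N-\eta_1-\dots-\eta_j}{N-\eta_1-\dots-\eta_k}-\rho\log\frac kj
=\log\frac{\Lambda(S_j)}{\Lambda(S_k)}-\rho\log\frac kj ,
\]
with $\Theta=\infty$ if the denominator vanishes. Its analogue $\Theta^R$ for the urn model tends to $0$ in probability, by~\eqref{eq:W} and Lemma~\ref{lem:basic}(b).

In the queueing system, $S_j\le t_-$ w.h.p., so $S_j=T_j+o_P(1)$ by~\eqref{eq:couple} and Proposition~\ref{prop:first}. Moreover,
\[
S_k\ge T_k=t_*+\log(k/m_*)+o_P(1).
\]
Fix $y>0$. On the event $\{m_*\le xe^{-2y}n\}$, except with probability $o(1)$, we thus have $S_k\ge t_*+y$. By~\eqref{eq:couple} and Proposition~\ref{prop:after}, it follows that $S_k\ge T_k+c(y)$. Since $\Lambda$ is non-increasing, Lemma~\ref{lem:basic}(b) then gives $\Theta\ge\rho c(y)-o_P(1)$. Comparing the probabilities that $\Theta$ and $\Theta^R$ exceed $\rho c(y)/2$ shows that $\liminf\TV_N(k)\ge\Psi(xe^{-2y})$. Now let $y\to0$.
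\end{proof}

The main theorems of~\cite{SRG,RS} on empty urns can now be stated without any approximation. Let $V_k=\#\{i\le k:\eta_i=0\}$.

\begin{corol}[Empty intervals]\label{cor:cox}
In the queueing system, the point process $\{i/\kappa:\eta_i=0\}$ converges in distribution to the mixed Poisson process with intensity~\eqref{eq:cox}. In particular, for $x>0$, the variable $V_{\lfloor x\kappa\rfloor}$ converges in distribution to a Poisson variable with random parameter $x^{\rho+2}/(\rho(\rho+2)W^\rho)$.
\end{corol}

\begin{proof}
Apply Theorem~\ref{thm:tv} with $k=\lfloor\sqrt{\kappa n}\rfloor$, together with the result of~\cite{RS} recalled in Section~\ref{sec:urn}.
\end{proof}

\subsection{The end of the first regime}

Let $\mathcal B$ be a standard two-sided Brownian motion. Almost surely $\mathcal B(u)+u^2$ attains its minimum at a unique point $\mathcal Z$; see~\cite[Lemma~2.6]{KP}. The law of $\mathcal Z$ is Chernoff's distribution. We center $T^\circ$ at the stopping time
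\[
\sigma=\inf\{t:\Lambda(t)\le a_*M(t)\}.
\]

\begin{thm}\label{thm:end}
For the system of Section~\ref{sec:model} with a fixed $\rho>0$, the vector
\[
\Bigl(T^\circ-\frac{\log N}{\rho+1},\ \ \frac{\nu^\circ}{N^{1/(\rho+1)}},\ \ (\nu^\circ)^{1/3}(T^\circ-\sigma)\Bigr)
\]
converges in distribution to
\[
\left(\frac1{\rho+1}\log\frac\rho{a_*W},\ \ \Bigl(\frac{\rho W^\rho}{a_*}\Bigr)^{1/(\rho+1)},\ \
2\Bigl(\frac{2a_*-1}{\beta^2}\Bigr)^{1/3}\mathcal Z\right),
\]
where $W$ is exponential with mean $1$ and $\mathcal Z$ is independent of $W$. Moreover, $\Lambda(T^\circ)/\nu^\circ\to a_*$ in probability.
\end{thm}

\begin{proof}
The first two coordinates converge in probability, by Proposition~\ref{prop:after} and~\eqref{eq:star}. The ratio $\Lambda/M$ is non-increasing and equals $(1+\Ot(n^{-1/2}))\alpha$ uniformly on $[t_-,t_1]$. This proves the last assertion and shows that $\sigma=t_*+\Ot(n^{-1/2})$.

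\emph{An adapted centering.} Let $\hat W=e^{-t_-}M(t_-)$, and define $\hat t$ and $\hat m$ by~\eqref{eq:star} with $\hat W$ in place of $W$. These variables are $\F_{t_-}$-measurable. By Proposition~\ref{prop:first}, $\hat W-W$ and $\hat t-t_*$ are $\Ot(n^{-1/2})$, and $\hat m/m_*\to1$. It remains to find the joint limit of $\hat W$ and
\[
u_N=\hat m^{1/3}(T^\circ-\hat t).
\]
Fix a non-degenerate compact interval $J\subset(0,\infty)$ and condition on the $\F_{t_-}$-measurable event
\[
\{\hat W\in J,\ \Lambda(t_-)\le2\lambda(t_-)\},
\]
whose second condition holds w.h.p. We show that the limit of $u_N$ does not depend on $J$, which gives the asserted independence.

For large $N$, the window $|t-\hat t|\le2n^{-1/5}$ lies after $t_-$. W.h.p.\ it lies before $t_1$ and contains $T^\circ$. For $u$ such that $\hat t+u\hat m^{-1/3}$ is in the window, put
\[
Z_N(u)=\hat m^{-1/3}\bigl(X_1(\hat t+u\hat m^{-1/3})-X_1(\hat t)\bigr),
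\]
and define $\mathcal B_N(u)$ in the same way from $\M_1$.

We have $I(T^\circ-)=0$, and $R_1$ is constant from then on. By~\eqref{eq:refl}, $X_1(T^\circ-)=-R_1(\infty)$ is the minimum of $X_1$ over all times. Therefore
\begin{equation}\label{eq:argmin}
Z_N(u_N)\le\inf Z_N+2\hat m^{-1/3}.
\end{equation}

\emph{The limit process.} By Proposition~\ref{prop:first} and~\eqref{eq:taylor}, uniformly in the window,
\[
G(t)=(\beta+o_P(1))\,\hat m(t-\hat t)+\Ot(n^{1/2}).
\]
Integrating, we obtain, uniformly in $u$,
\begin{equation}\label{eq:Z}
Z_N(u)=(\beta/2+o_P(1))u^2+o_P(1)|u|+\mathcal B_N(u).
\end{equation}
Uniformly in the window and in probability, $B/\hat m\to1$, $\Lambda/\hat m\to a_*$ and
\[
Q_1/\hat m=(D_2-2I)/\hat m\to d_2(a_*)=a_*-1.
\]
By~\eqref{eq:G}, the bracket of $\M_1$ grows at rate $(v+o_P(1))\hat m$, where $v=4a_*-2$.

For fixed $U$, the process $\mathcal B_N(u)-\mathcal B_N(-U)$, $|u|\le U$, is a martingale. Its jumps are bounded by a constant tending to zero, and its bracket is continuous and tends in probability to $v(u+U)$. By the martingale central limit theorem~\cite[Theorem~7.1.4]{EK}, it converges to a Brownian motion with variance parameter $v$. Thus $Z_N$ converges in distribution, for the topology of uniform convergence on compact sets, to $\beta u^2/2+\sqrt v\,\mathcal B(u)$.

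\emph{Tightness of $u_N$.} The process $e^{-t}M(t)$ is a supermartingale and $\Lambda/\lambda$ is a martingale. For $t\ge t_-$, this gives
\[
\E(M(t)\mid\F_{t_-})\le\hat We^t,\qquad \E(\Lambda(t)\mid\F_{t_-})\le2\lambda(t).
\]
In the window, both bounds are at most a constant times $\hat m$. Doob's inequality yields $\E\sup_{|u|\le U}\mathcal B_N(u)^2\le CU$, where $u$ is restricted to the window and $C$ depends only on $\rho$. Summing over the sets $2^lU\le|u|\le2^{l+1}U$, we get
\[
\P\bigl(|\mathcal B_N(u)|\ge\beta u^2/8\text{ for some }|u|\ge U\bigr)=O(U^{-3}).
\]
With~\eqref{eq:argmin}, \eqref{eq:Z} and $Z_N(0)=0$, this shows that $(u_N)$ is tight.

A tight sequence of approximate minimizers converges to the unique minimizer of the limit process; see~\cite[Theorem~2.7]{KP}. By Brownian scaling, that minimizer has the law of $(4v/\beta^2)^{1/3}\mathcal Z$, as announced.
\end{proof}

The count of empty intervals can now be followed from the Poisson scale to the end of the first regime.

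\begin{corol}[Law of large numbers]\label{cor:lln}
Let $\bar p_i=(1+\rho NW^\rho i^{-\rho-1})^{-1}$, with $W$ as in the coupling of Section~\ref{sec:urn}. If $k_N/\kappa\to\infty$ and $k_N/n\to0$, then, in probability,
\[
\max_{k_N\le k\le\nu^\circ}\left|\frac{V_k}{\bar p_1+\dots+\bar p_k}-1\right|\to0,
\qquad
\frac{V_{\nu^\circ}}{\nu^\circ}\to\int_0^1\frac{u^{\rho+1}}{a_*+u^{\rho+1}}\,du .
\]
\end{corol}

\begin{proof}
We have $\eta_i=0$ when the first event after $S_{i-1}$ is a completion. Given $\F_{S_{i-1}}$, this has probability $p_i=B(S_{i-1})/(B+\Lambda)(S_{i-1})$.

Let $j=\lfloor\sqrt\kappa\rfloor$. W.h.p.\ $S_{i-1}\le t_1$ for all $i\le\nu^\circ$. By~\eqref{eq:W}, \eqref{eq:couple}, Lemma~\ref{lem:basic} and Proposition~\ref{prop:first}, uniformly for $j\le i\le\nu^\circ$,
\[
S_{i-1}=\log(i/W)+o_P(1),\qquad
\Lambda(S_{i-1})=(1+o_P(1))\rho N(W/i)^\rho,\qquad
I(S_{i-1})=o_P(i).
\]
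Thus $p_i/\bar p_i\to1$ uniformly in this range. Also $\sum_{i\le j}(p_i+\bar p_i)=O_P(j^{\rho+2}/N)\to0$, while $\sum_{i\le k_N}\bar p_i\to\infty$.

With $\Pi_k=p_1+\dots+p_k$, the martingale $V_k-\Pi_k$ has bracket at most $\Pi_k$. Doob's inequality on the ranges $2^lR\le\Pi_k\le2^{l+1}R$ gives
\[
\P\bigl(|V_k/\Pi_k-1|>\epsilon\text{ for some $k$ with }\Pi_k\ge R\bigr)\le16/(\epsilon^2R).
\]
This proves the first limit. The second follows by a Riemann sum, since $\rho NW^\rho=a_*m_*^{\rho+1}$ and $\nu^\circ/m_*\to1$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Duration of the approximation}

Approximation~1 of~\cite{SRG} asserts that $S_i\approx T_i$ during the first regime. By~\eqref{eq:couple} and Propositions~\ref{prop:first} and~\ref{prop:after},
\[
\max_{i<\nu^\circ}|S_i-T_i|=\Ot(n^{-1/2}),
\]
whereas at any fixed time after $T^\circ$ the lag is w.h.p.\ bounded away from zero. The approximation thus holds until the last instant without an idle server, and no longer. The first empty interval, whose index is of order $\kappa$, comes much earlier.

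\subsection{Comparison with the heuristics}

One criterion proposed in~\cite{SRG} for the end of congestion is the first time $\widetilde T_3$ at which $\Lambda<M$. Since $M\le Y$, Lemma~\ref{lem:basic} and Proposition~\ref{prop:after} give
\[
\widetilde T_3\ge T^\circ+\frac{\log a_*}{\rho+1}-o_P(1).
\]
As $a_*>1$, this criterion comes too late, and the approximation has already failed by then. The reason is that at $T^\circ$ a proportion $a_*-1+o_P(1)$ of the servers hold a single peer. Each completion at one of them creates two idle servers.

For $\rho=2$, the simulations of~\cite{SRG} report growth coefficients of about $0.51$ and $0.38$ for a time $\widetilde T_2$ and its index, and suggest that the approximation fails before $\widetilde T_2$. If $\widetilde T_2$ is read as the last instant without an empty server, as in Section~2.3 of that paper, then Theorem~\ref{thm:end} gives $1/3$ for both coefficients. The reported values are fits to means at finite $N$, whereas our theorem concerns convergence in distribution. We make no claim about means.

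\section{Conclusion}\label{sec:concl}

With exponential downloads and shortest queue routing, the urn model gives the asymptotically exact law of the first $o(N^{1/(\rho+1)})$ intervals of the file sharing system, and this range cannot be enlarged. The two models separate when the input rate per server reaches $a_*$, which is also when idle servers appear for good.

The proofs use the routing policy through the reflection identity~\eqref{eq:refl}, and the exponential distribution through the time change~\eqref{eq:couple} and the martingale decomposition~\eqref{eq:X}. Random routing and general download times, both considered in~\cite{SRG}, are not covered and would need other arguments.

\begin{thebibliography}{99}

\bibitem{BHL}
G.~Bet, R.~van der Hofstad and J.~S.~H. van Leeuwaarden, \emph{Heavy-traffic analysis through uniform acceleration of queues with diminishing populations}, Mathematics of Operations Research \textbf{44} (2019). arXiv:1412.5329.

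\bibitem{BFW}
A.~Budhiraja, E.~Friedlander and R.~Wu, \emph{Many-server asymptotics for join-the-shortest-queue: large deviations and rare events}, Annals of Applied Probability \textbf{31} (2021). arXiv:1904.04938.

\bibitem{Chernoff}
H.~Chernoff, \emph{Estimation of the mode}, Annals of the Institute of Statistical Mathematics \textbf{16} (1964), 31--41.

\bibitem{EG}
P.~Eschenfeldt and D.~Gamarnik, \emph{Join the shortest queue with many servers. The heavy-traffic asymptotics}, Mathematics of Operations Research \textbf{43} (2018). arXiv:1502.00999.

\bibitem{EK}
S.~N. Ethier and T.~G. Kurtz, \emph{Markov processes: characterization and convergence}, Wiley, 1986.

\bibitem{KLS}
Yu.~M. Kabanov, R.~Sh. Liptser and A.~N. Shiryaev, \emph{On the variation distance for probability measures defined on a filtered space}, Probability Theory and Related Fields \textbf{71} (1986), 19--35.

\bibitem{KP}
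J.~Kim and D.~Pollard, \emph{Cube root asymptotics}, Annals of Statistics \textbf{18} (1990), 191--219.

\bibitem{MBLW}
D.~Mukherjee, S.~C. Borst, J.~S.~H. van Leeuwaarden and P.~A. Whiting, \emph{Universality of power-of-$d$ load balancing in many-server systems}, Stochastic Systems \textbf{8} (2018). arXiv:1612.00723.

\bibitem{Newell}
G.~F. Newell, \emph{Queues with time-dependent arrival rates I: the transition through saturation}, Journal of Applied Probability \textbf{5} (1968), 436--451.

\bibitem{RS}
P.~Robert and F.~Simatos, \emph{Occupancy schemes associated to Yule processes}, Advances in Applied Probability \textbf{41} (2009). arXiv:0810.3079.

\bibitem{SRG}
F.~Simatos, P.~Robert and F.~Guillemin, \emph{A queueing system for modeling a file sharing principle}, Proc. ACM SIGMETRICS, 2008. arXiv:0803.1610.

\end{thebibliography}
\end{document}
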